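# Spurious F Statistics after Screening in High-Dimensional Linear Regression: A Phase Transition in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank the $p$ explanatory variables of a normal linear model by their full-model $t$ statistics, and compare consecutive models of the resulting nested sequence by $F$ statistics. We ask how large the $F$ statistic of a variable with zero coefficient can be. For a fixed ranking, the maximum is at most of order $\log p$. For the data-dependent ranking, the worst case undergoes a phase transition in the condition number $\kappa$ of the Gram matrix. If $\kappa<1+\sqrt2$, the maximum is $O_P(\log p)$ for every design. If $\kappa$ is a large constant, it can exceed $p^{1-C\kappa^{-1/20}}$, but it is always $O_P(p^{1-c/(\sqrt\kappa\log\kappa)})$. If $\kappa$ is unrestricted, it can be of order $p$. It follows that the nested model criterion of Imori, Katayama and Wakaki is not consistent under their stated assumptions. We give conditions under which it is.

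AMS 2010 *subject classifications*: Primary 62J05; Secondary 60E15.

*Key words*: Condition number; nested models; phase transition; post-selection inference; screening.

## 1 Introduction

A search over all subsets of explanatory variables can be avoided by ranking the variables once and examining only the $p$ nested models that the ranking generates. Zheng & Loh (1995, 1997) ranked the variables by their full-model $t$ statistics and minimized a penalized criterion along this path. The kick-one-out method thresholds the full-model statistics directly (Nishii et al., 1988; Oda & Yanagihara, 2020; Bai et al., 2025). Imori, Katayama & Wakaki, henceforth IKW, use the same ranking, but stop at the last step whose own $F$ statistic is large. Their rule therefore depends on a quantity that the other methods do not need: the largest single drop in the residual sum of squares that noise produces along the path.

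It has long been known that data-dependent $F$ statistics need not have the $F$ distribution (Pope & Webster, 1972). Conditional tests correct for this along forward stepwise and LASSO paths (Fithian et al., 2015; Tibshirani et al., 2016), but they do not give the size of the uncorrected statistics on the present path.

The best applicable bounds that we know are uniform over submodels (Berk et al., 2013; Bachoc et al., 2018). If the normalized Gram matrix is within $\delta\le1/2$ of the identity, Theorem 3.3 of Bachoc et al. (2018) bounds all spurious $F$ statistics by $O_P(\log p+\delta^2p)$. Their Proposition 4.2 shows that the order $p$ is attained for each fixed $\delta>0$. Hence no argument that is uniform over submodels can improve on the order $p$, for any fixed condition number above 1.

In this paper, we show that the screening path behaves differently. Near the identity, the bound $\log p+\delta^2p$ improves to $\{2+O(\delta)\}\log p$. The order $\log p$ persists for all condition numbers below $1+\sqrt2$, and every bounded condition number saves a power of $p$. However, a bounded condition number is not enough for logarithmic growth. The condition number needed to produce a spurious statistic of size $p^{1-\epsilon}$ lies between two powers of $1/\epsilon$.

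Section 2 fixes the notation and Section 3 states the results. Section 4 evaluates them numerically, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model Framework and Spurious Statistics

### 2.1 The regression model

Let $y\sim N(\mu_*,\sigma_*^2I_n)$ with $\sigma_*>0$ fixed, and let $X$ be a nonrandom $n\times p$ matrix of rank $p<n$. Put
$$\beta=(X'X)^{-1}X'\mu_*,\qquad \hat\beta=(X'X)^{-1}X'y,\qquad \kappa(X)=\frac{\lambda_{\max}(X'X)}{\lambda_{\min}(X'X)}.$$
A model is a subset $j$ of $j_F=\{1,\dots,p\}$. We write $P_j$ for the projection onto its columns and $RSS(j)=y'(I_n-P_j)y$. The target is $j_0=\{\ell:\beta_\ell\ne0\}$, of size $p_0$. The other $m=p-p_0\geq1$ variables are called null. The signal strength is $\delta_{\min}^2=\min_{j\not\supset j_0}\mu_*'(P_{j_F}-P_j)\mu_*$.

The following conditions are used only for the statements on consistency.

(C1) $p\to\infty$, $\limsup p/n<1$, and $p_0\ge2$.

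(C2) $\delta_{\min}^2/\log p\to\infty$.

(C3) $\mu_*'(I_n-P_{j_F})\mu_*=O(n)$.

### 2.2 The screening path

Let $T_\ell=|\hat\beta_\ell|/\mathrm{sd}(\hat\beta_\ell)$, so that $\sigma_*^2T_\ell^2=RSS(j_F\setminus\{\ell\})-RSS(j_F)$. Ties have probability zero. Let $\hat j_k$ consist of the $k$ variables with the largest $T_\ell$, and put
$$F_k=\frac{RSS(\hat j_k)-RSS(\hat j_{k+1})}{\hat\sigma^2},\qquad \hat\sigma^2=\frac{RSS(j_F)}{n-p}.$$
The nested model criterion $\mathrm{NC}(\gamma)$ of IKW selects $\hat j_{k+1}$ for the largest $k$ with $F_k>\gamma$, and $\hat j_1$ if there is no such $k$.

For $t\ge0$ and a null variable $\ell$, define
$$j(t)=j_0\cup\{i:T_i>t\},\qquad D_\ell(t)=\frac{RSS(j(t)\setminus\{\ell\})-RSS(j(t)\cup\{\ell\})}{\sigma_*^2}.$$
We study
$$M=\max_{\ell\notin j_0}D_\ell(T_\ell),\qquad \bar M=\max_{\ell\notin j_0}\ \sup_{t\ge0}D_\ell(t).$$
If screening succeeds, that is, if $\hat j_{p_0}=j_0$, then $\max_{k\ge p_0}F_k=\sigma_*^2M/\hat\sigma^2$. Consequently, for $p_0\ge2$,
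$$\mathrm{NC}(\gamma)=j_0\iff \hat j_{p_0}=j_0\ \text{ and }\ \sigma_*^2M/\hat\sigma^2\le\gamma<F_{p_0-1}.\tag{1}$$
The larger quantity $\bar M$ also covers the statistics for entering or removing any null variable at any point of the path beyond $j_0$. We prove upper bounds for $\bar M$ and lower bounds for $M$.

Let $Z=(\hat\beta_\ell/\sigma_*)_{\ell\notin j_0}$. Then $Z\sim N(0,V)$, where $V$ is the null block of $(X'X)^{-1}$. For a set $S$ of null variables, $RSS(j_F\setminus S)-RSS(j_F)=\sigma_*^2Z_S'V_{SS}^{-1}Z_S$. Block inversion therefore gives
$$D_\ell(t)=\frac{(Z_\ell-V_{\ell S}V_{SS}^{-1}Z_S)^2}{V_{\ell\ell}-V_{\ell S}V_{SS}^{-1}V_{S\ell}},\qquad S=\{i\ne\ell:|Z_i|\le t\sqrt{V_{ii}}\}.\tag{2}$$
Thus the laws of $M$ and $\bar M$ depend only on $V$, up to a scalar factor. They do not depend on the signal.

## 3 Properties of the Spurious Statistics

For every design, $M\le\bar M\le Z'V^{-1}Z\sim\chi_m^2$. We first observe that this order is attained by a familiar design, the one-way layout with an intercept and treatment coding. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

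**Theorem 1.** Suppose that the null columns of $X$ are $e_1+\dots+e_m,\ e_2,\dots,e_m$, where the $e_i$ are coordinate vectors, and that the other columns are orthogonal to them. As $m\to\infty$, the statistic $D_1(T_1)/m$ of the first column converges in distribution to $g(|z|)$, where $z\sim N(0,1)$ and
$$g(w)=\frac{\{\phi((\sqrt2-1)w)-\phi((\sqrt2+1)w)\}^2}{\Phi((\sqrt2+1)w)+\Phi((\sqrt2-1)w)-1}>0\qquad(w>0).$$
In particular, $M$ is of exact order $m$ in probability.

The proof is in Appendix A.1. This design has an unbounded condition number. To state what a bounded one guarantees, put
$$\nu(\kappa)=\frac{\operatorname{arcosh}\{(\kappa+1)/(\kappa-1)\}}{\operatorname{arcosh}\kappa},\qquad
r_p(\kappa)=\begin{cases}\log p,&\kappa<1+\sqrt2,\\ (\log p)^3,&\kappa=1+\sqrt2,\\ p^{1-\nu(\kappa)}(\log p)^{\nu(\kappa)},&\kappa>1+\sqrt2.\end{cases}$$
For $\kappa>1+\sqrt2$ we have $0<\nu(\kappa)<1$, and $\nu(\kappa)\sim2/(\sqrt\kappa\log\kappa)$ as $\kappa\to\infty$.

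**Theorem 2.** For each $\kappa\ge1$ there is a constant $C_\kappa$ such that
$$\lim_{p\to\infty}Pr\{\bar M\le C_\kappa r_p(\kappa)\}=1,$$
uniformly over all $\mu_*$ and all designs with $\kappa(X)\le\kappa$. For $\kappa\le2$, one may take $C_\kappa=2+C(\kappa-1)$ with an absolute constant $C$.

The proof is in Appendix A.2. We expand $V_{SS}^{-1}$ in Chebyshev polynomials, as in Demko et al. (1984). We then replace the selection indicators by unbiased randomized responses (Warner, 1965), given which $Z$ is sub-Gaussian. Randomization is a known way to limit selection bias (Dwork et al., 2015; Tian & Taylor, 2018). Here it occurs only in the proof, and the procedure is unchanged.

One might expect the order $\log p$ to hold for every fixed $\kappa$. The next theorem shows that it does not.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $\kappa>C_0^{20}$, and let $n>p$ and $p_0$ be any sequences with $m=p-p_0\to\infty$. Then there are designs with $\kappa(X)\le\kappa$ for which
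$$Pr\big(M\ge m^{1-C_0\kappa^{-1/20}}\big)\to1.$$
In these designs, each column in $j_0$ is orthogonal to all other columns.

The proof is in Appendix A.3. The null estimates in the construction are noisy measurements of latent Gaussian vectors. Measurements of small absolute value are nearly orthogonal to the realized latent vector, which is the principle of the null vector method in phase retrieval (Chen et al., 2017). We link these poorly measured directions in a chain of blocks of geometrically increasing size, somewhat as in spatial coupling (Krzakala et al., 2012). A selection bias created in the largest block then reaches the smallest one almost undamped.

Let $a(\kappa)$ be the infimum of all $a>0$ such that $M=O_P(p^a)$ for every sequence of designs with $\kappa(X)\le\kappa$. Theorems 2 and 3 give the phase transition
$$a(\kappa)=0\quad(\kappa\le1+\sqrt2),\qquad \nu(\kappa)\le1-a(\kappa)\le C_0\kappa^{-1/20}\quad(\kappa>1+\sqrt2).\tag{3}$$
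They have the following consequence for model selection, proved in Appendix A.4.

**Corollary 1.**

(i) Assume (C1)–(C3) and $\kappa(X)\le\kappa$. If $\gamma_n/r_p(\kappa)\to\infty$ and $\gamma_n/\delta_{\min}^2\to0$, then $Pr\{\mathrm{NC}(\gamma_n)=j_0\}\to1$.

(ii) For each $a\in(0,1)$ there are models satisfying (C1)–(C3), with $\mu_*=X\beta$, $\delta_{\min}^2=p^a$ and $\kappa(X)\le\{2C_0/(1-a)\}^{20}$, such that
$$Pr(\hat j_{p_0}=j_0)\to1\qquad\text{but}\qquad Pr\{\mathrm{NC}(\gamma)=j_0\text{ for some }\gamma\}\to0.$$

Theorem 2 of IKW asserts consistency for all designs whenever $\log p\ll\gamma_n\ll\delta_{\min}^2$. Part (ii) disproves this, and also their Corollary 1. The difficulty is the step preceding their (A.11), which treats the numerator of $F_k$ as $\chi_1^2$ although $\hat j_k$ depends on $y$. Their Theorems 1 and 3 do not use that step. Part (i) establishes the asserted range of thresholds when $\kappa<1+\sqrt2$.

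## 4 Numerical Illustrations

The values in this section are evaluations of the formulas above, not simulations.

In Theorem 1, $g(0.5)=0.084$, $g(1)=0.182$ and $g(2)=0.101$. With $m=1000$, a null intercept whose full-model $t$ statistic equals 1 thus has an $F$ statistic of about 180 according to the limit formula. For comparison, $2\log m=13.8$.

Table 1 gives the exponent of $p$ in Theorem 2.

Table 1: Upper bound on $a(\kappa)$

| $\kappa$ | $\le1+\sqrt2$ | 3 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|---|
| Bound | 0 | 0.253 | 0.468 | 0.760 | 0.896 | 0.962 |

If $X$ has independent standard normal entries and $p/n\to c\in(0,1)$, then $\kappa(X)\to\{(1+\sqrt c)/(1-\sqrt c)\}^2$ (Bai & Yin, 1993). The logarithmic bound therefore applies when $c\le0.047$. The simulations of IKW have $p/n=1/2$ and lie outside this range. Theorem 3 concerns the worst case and does not conflict with them.

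## 5 Conclusions

Successful screening does not ensure that the remaining $F$ statistics behave like null statistics. Their maximum has the usual logarithmic order for all designs with a small condition number. With a large but fixed condition number, it can come close to the sum of squares of all the null variables together. A rule based on individual drops can then fail for every threshold, even though thresholding the $T_\ell$ directly is consistent.

We have not determined the exact location of the transition, and we do not claim that $1+\sqrt2$ is optimal. The two powers of $\kappa$ in (3) also differ, and the constants in Theorem 3 are large.

## Appendix

We use four known facts. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

*Fact 1.* For $0<\epsilon<1$, $Pr(|\chi_d^2/d-1|>\epsilon)\le2\exp(-d\epsilon^2/8)$.

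*Fact 2* (Rivlin, 1990). The Chebyshev polynomials $\mathcal T_k$ satisfy $|\mathcal T_k(x)|\le1$ and
$$1+2\sum_{k\ge1}\rho^k\mathcal T_k(x)=\frac{1-\rho^2}{1-2\rho x+\rho^2}\qquad(|x|\le1,\ 0\le\rho<1).$$
A polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(x+\sqrt{x^2-1})^k$ at each $x\ge1$.

*Fact 3* (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function.

*Fact 4* (a case of Vershynin, 2012, Remark 5.40). Let $(a_i,\eta_i)$, $i\le R$, be i.i.d. pairs with $a_i\sim N(0,I_d)$ and $\eta_i\in\{0,1\}$, where $R\ge d$. With probability at least $1-2e^{-d}$,
$$\Big\|R^{-1}\sum_i\eta_ia_ia_i'-\mathrm E[\eta_1a_1a_1']\Big\|\le C\sqrt{d/R}.$$

The following inequality is the main tool for Theorem 2.

**Lemma 1.** Let $Z\sim N(0,V)$ with $I\le V\le\kappa I$ and $\kappa\ge2$. For each $i$, let $s_i\in\{-1,1\}$ be an even measurable function of $Z_i$. Let $w:\{-1,1\}^m\to\mathbb R^m$ be a polynomial map of degree at most $k$ with $\|w\|\le1$. Then, with $B=\kappa+\sqrt{\kappa^2-1}$,
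$$\mathrm E\exp\{\lambda\,w(s)'Z\}\le\exp(32\kappa B^{2k}\lambda^2)\qquad(\lambda\in\mathbb R).$$

*Proof.* Using $s_i^2=1$, write $w$ as a polynomial that is affine in each variable. Its values on $[-1,1]^m$ are convex combinations of its values at the vertices, so they have norm at most 1. For a vertex $\tilde s$ and a unit vector $u$, apply Fact 2 to $x\mapsto u'w(x\tilde s)$. This gives $\|w(\kappa\tilde s)\|\le B^k$.

Now let $\tilde s_i=\varepsilon_is_i$, where the $\varepsilon_i$ are independent signs of mean $1/\kappa$, independent of $Z$. Then $\mathrm E[w(\kappa\tilde s)\mid Z]=w(s)$, and Jensen's inequality gives
$$\mathrm E\exp\{\lambda w(s)'Z\}\le\mathrm E\exp\{\lambda w(\kappa\tilde s)'Z\}.$$
It therefore suffices to show that
$$\mathrm E[e^{u'Z}\mid\tilde s]\le\exp(32\kappa\|u\|^2)\qquad(u\in\mathbb R^m).\tag{A.1}$$

Fix a value of $\tilde s$. Its likelihood is proportional to $\prod_if_i(Z_i)$, where $f_i(x)=1+\tilde s_is_i(x)/\kappa$. Shifting the normal density gives
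$$\mathrm E[e^{u'Z}\mid\tilde s]=e^{u'Vu/2}\,\frac{\Psi(Vu)}{\Psi(0)},\qquad \Psi(v)=\mathrm E\prod_if_i(Z_i+v_i),$$
where the last expectation is under $N(0,V)$. Put $G_i=f_i*\phi$ and $A=(V-I)^{1/2}$. Then
$$\Psi(v)=(2\pi)^{-m/2}\int e^{-\|x\|^2/2}\prod_iG_i\big((Ax+v)_i\big)\,dx.\tag{A.2}$$

Let $b=\int|\phi''|=4\phi(1)<0.968$. Since $G_i\ge1-1/\kappa$ and $|G_i''|\le b/\kappa$, we have $(\log G_i)''\le b/(\kappa-1)$. Moreover, since $\|A\|^2\le\kappa-1$,
$$\frac b{\kappa-1}\|Ax+v\|^2\le\frac b{\kappa-1}\Big(\frac{\|Ax\|^2}b+\frac{\|v\|^2}{1-b}\Big)\le\|x\|^2+h\|v\|^2,\qquad h=\frac{31}{\kappa-1}.$$
Hence the integrand in (A.2), multiplied by $e^{-h\|v\|^2/2}$, is log-concave in $(x,v)$. By Fact 3, $\Psi(v)e^{-h\|v\|^2/2}$ is log-concave. It is also even, so it is largest at $v=0$. Since $(\kappa+h\kappa^2)/2\le32\kappa$, (A.1) follows. □

### A.1 Proof of theorem 1

Take $\sigma_*=1$. The null columns span the first $m$ coordinates and are orthogonal to the other columns, so $y_1,\dots,y_m$ are independent $N(0,1)$ variables. We have $Z_1=y_1$ and $Z_i=y_i-y_1$ for $i\ge2$. For $\ell=1$ and $t=T_1$, the set in (2) is
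$$S=\{2\le i\le m:|y_i-y_1|\le\sqrt2|y_1|\}.$$
Among the first $m$ observations, those outside $S\cup\{1\}$ are fitted exactly by their own columns. Adding the intercept therefore gives
$$D_1(T_1)=\frac{(y_1+\sum_{i\in S}y_i)^2}{1+|S|}.$$
Condition on $y_1=w$, where by symmetry we may take $w>0$. By the law of large numbers, $|S|/m$ and $\sum_{i\in S}y_i/m$ converge to the integrals of $\phi(x)$ and $x\phi(x)$ over $[(1-\sqrt2)w,(1+\sqrt2)w]$. This gives the limit $g(w)$. □

### A.2 Proof of theorem 2

After rescaling, $I\le V\le\kappa I$. The denominator in (2) is then at least 1. By the union bound, $\max_\ell|Z_\ell|\le\sqrt{2\kappa\log p}$ with probability tending to 1. It remains to bound $U_\ell(t)=V_{\ell S}V_{SS}^{-1}Z_S$.

We first reduce to finitely many thresholds. For $i\ne i'$, the variables $Z_i/\sqrt{V_{ii}}\pm Z_{i'}/\sqrt{V_{i'i'}}$ have variance at least $2/\kappa$. Hence $Pr(|T_i-T_{i'}|\le p^{-4})\le2\sqrt\kappa\,p^{-4}$. With probability tending to 1, the null $T_i$ are thus more than $p^{-4}$ apart and all less than $p$. On this event, it is enough to consider the multiples of $p^{-4}$ in $[0,p]$.

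Fix $\ell$ and such a $t$. Put $\bar\kappa=\max(\kappa,2)$ and
$$\rho=\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1},\qquad B=\bar\kappa+\sqrt{\bar\kappa^2-1},\qquad W=\frac{(\bar\kappa+1)I-2V}{\bar\kappa-1}.$$
Then $\|W\|\le1$, and Fact 2 gives
$$V_{SS}^{-1}=\bar\kappa^{-1/2}\Big\{I+2\sum_{k\ge1}\rho^k\mathcal T_k(W_{SS})\Big\}.$$
Let $s_i=1$ for $i\in S$ and $s_i=-1$ otherwise, and let $J=\mathrm{diag}\{(1+s_i)/2\}$. Each $s_i$ is an even function of $Z_i$. Since $\ell\notin S$,
$$|U_\ell(t)|\le2\sum_{k\ge0}\rho^k|w_k(s)'Z|,\qquad w_k(s)=J\,\mathcal T_k(JWJ)\,J\,(V-I)e_\ell.$$
For every sign vector, $\|w_k(s)\|\le\kappa-1$. Since $J(JWJ)^iJ=J(WJ)^i$, the degree of $w_k$ is at most $k+1$.

By Lemma 1 and Markov's inequality,
$$|w_k(s)'Z|\le32\sqrt{\bar\kappa}\,(\kappa-1)B^{k+1}\sqrt{\log p}$$
except with probability at most $2p^{-8}$. There are at most $4p^7$ triples $(\ell,t,k)$ with $k\le p$, so with probability tending to 1 this holds for all of them. Also with probability tending to 1, $\|Z\|\le2\sqrt{\kappa p}$, and then $|w_k(s)'Z|\le2(\kappa-1)\sqrt{\kappa p}$ for every $k$. Since $B^k\ge\sqrt p$ for $k>p$, we obtain
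$$\max_\ell\sup_t|U_\ell(t)|\le C(\bar\kappa)(\kappa-1)\sum_{k\ge0}\rho^k\min\{B^k\sqrt{\log p},\sqrt p\}.\tag{A.3}$$

Now $\log B=\operatorname{arcosh}\bar\kappa$ and $\log(1/\rho)=\operatorname{arcosh}\{(\bar\kappa+1)/(\bar\kappa-1)\}$, so $\rho=B^{-\nu(\bar\kappa)}$. Thus $\rho B<1$ if and only if $\bar\kappa<(\bar\kappa+1)/(\bar\kappa-1)$, that is, $\bar\kappa<1+\sqrt2$. In that case the sum in (A.3) is $O(\sqrt{\log p})$.

Otherwise, split the sum at the real number $K$ with $B^K=\sqrt{p/\log p}$. If $\rho B=1$, the sum is $O\{(\log p)^{3/2}\}$. If $\rho B>1$, it is
$$O(\rho^K\sqrt p)=O\{\sqrt p\,(p/\log p)^{-\nu(\kappa)/2}\}.$$
These bounds give the three rates. For $\kappa\le2$, the constant $C(\bar\kappa)=C(2)$ is absolute, so $\bar M^{1/2}\le\{\sqrt{2\kappa}+C(\kappa-1)\}\sqrt{\log p}$. This gives the last assertion. □

### A.3 Proof of theorem 3

It suffices to construct $V$ with $I\le V\le\kappa I$, because we can then take any $X$ with $X'X=n\,\mathrm{diag}(I_{p_0},V^{-1})$.

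Let $\tau$ be the reciprocal of a sufficiently large integer. We keep $\tau$ fixed and let an integer $L$ tend to infinity. The constants in $O(\cdot)$ and $\asymp$ are absolute, and for vectors and matrices $O(\cdot)$ refers to the norm.

**Step 1. The covariance matrix.** For $0\le k\le L$, let $m_k=4^kL^2$, and take independent latent vectors
$$\xi_k\sim N(0,I_{m_k}),\qquad \zeta_k\sim N(0,\tau^{-4}I_{m_k}).$$
Collect them in a vector $\theta$ with precision matrix $\Pi$, and put $u_k=\zeta_k/\|\zeta_k\|$.

A group $\Gamma$ is specified by a linear map $w$ with values in $\mathbb R^d$, an amplitude $\lambda$ and a size $R$. It consists of the $R$ variables
$$Z_i=\lambda R^{-1/2}a_i'w(\theta)+\varepsilon_i,\qquad a_i\sim N(0,I_d),\quad\varepsilon_i\sim N(0,1).$$
All the $a_i$, the $\varepsilon_i$ and $\theta$ are independent. We use the following $2L+2$ groups.

| Group | $w(\theta)$ | $d$ | $\lambda$ | $R/d$ |
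|---|---|---|---|---|
| link $k$, $0\le k<L$ | $(\xi_k+\zeta_k,\ \xi_{k+1}+\zeta_{k+1}/2)$ | $5m_k$ | $\tau^{-5}$ | $\tau^{-8}$ |
| anchor $k$, $0\le k\le L$ | $\zeta_k$ | $m_k$ | $\tau^{-8}$ | $\tau^{-8}$ |
| terminal | $\xi_L+\zeta_L$ | $m_L$ | $\tau^{-4}$ | $\tau^{-12}$ |

Write $Z=\Lambda\theta+\varepsilon$. Given the $a_i$, which will be fixed in Step 5, $Z$ is centered normal with covariance $V=I+\Lambda\Pi^{-1}\Lambda'$. Each latent vector occurs in at most three groups. By Fact 4, $\|\Lambda\|^2\le C\tau^{-16}$ with probability tending to 1, and then
$$I\le V\le C\tau^{-20}I.\tag{A.4}$$

**Step 2. The selected Gram matrices.** Fix $t\in[\tau,2\tau]$ and let $S=\{i:|Z_i|\le t\sqrt{V_{ii}}\}$. All statements in this step hold with probability tending to 1, uniformly in $t$.

Every block has dimension at least $L^2$, while the logarithm of the number of variables grows linearly in $L$. By Fact 1 and the union bound, the squared norms of all the $\xi_k$, $\zeta_k$, $w(\theta)$ and $\varepsilon_\Gamma$, and of the one or two blocks of each $a_i$, are simultaneously $1+o(1)$ times their means. In particular,
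$$V_{ii}=\{1+o(1)\}\sigma_\Gamma^2\quad(i\in\Gamma),\qquad\text{where }\ \sigma_\Gamma^2=1+\lambda^2\|w(\theta)\|^2/R.$$
Hence $S\cap\Gamma$ lies between the two sets $\{i\in\Gamma:|Z_i|\le t_\pm\sigma_\Gamma\}$, where $t_\pm=t(1\pm\tau^2)$.

For $z\sim N(0,1)$, let $q(x)=Pr(|z|\le x)$ and $r(x)=\mathrm E[z^2\mid|z|\le x]$. Put $v=w(\theta)/\|w(\theta)\|$. Given $\theta$, the pairs $(a_i,Z_i)$ in a group are i.i.d. and jointly normal. Regressing $a_i$ on $Z_i$ gives
$$\mathrm E\big[a_ia_i'\,1\{|Z_i|\le x\sigma_\Gamma\}\mid\theta\big]=q(x)\big[I-\{1-r(x)\}(1-\sigma_\Gamma^{-2})vv'\big].$$
Write $q=q(t)\asymp\tau$. Then $q(t_\pm)=q\{1+O(\tau^2)\}$ and $r(t_\pm)\asymp\tau^2$. Apply Fact 4 to both bounding sets; the errors are $O(\tau^4)$. It follows that
$$G_\Gamma:=\frac1{qR}\sum_{i\in S\cap\Gamma}a_ia_i'=I-(1-\sigma_\Gamma^{-2})vv'+O(\tau^2),\qquad G_\Gamma\ge c\tau^2I.\tag{A.5}$$

The norm estimates also give
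$$\begin{aligned}\text{link }k:&\quad v=(u_k,u_{k+1})/\sqrt2+O(\tau^2),&&\sigma_\Gamma^{-2}=O(\tau^6),\\ \text{terminal}:&\quad v=u_L+O(\tau^2),&&\sigma_\Gamma^2=2+O(\tau^4).\end{aligned}\tag{A.6}$$
By the law of large numbers, at most $2qR$ terminal variables belong to $S$.

Let $\mathcal E_t$ be the event on which $\|\Lambda\|^2\le C\tau^{-16}$ and all the estimates of this step hold. Steps 3 and 4 are deterministic arguments on $\mathcal E_t$.

**Step 3. Transmission along the chain.** Let $\Lambda_S$ consist of the rows of $\Lambda$ in $S$. Put
$$H=\Pi+\Lambda_S'\Lambda_S,\qquad\omega=q\tau^{-10}\asymp\tau^{-9}.$$
For a vector $f$ in the space of $\theta$, let $f_k$ and $h_k$ be its blocks corresponding to $\xi_k$ and $\zeta_k$. The group $\Gamma$ contributes $q\lambda^2w(f)'G_\Gamma w(f)$ to $f'Hf$.

Let $n_k\in\{1,2\}$ be the number of links that meet level $k$. We change coordinates to
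$$\psi_k=(f_k,\tilde h_k),\qquad\tilde h_k=\tau^{-3}(G_{\text{anchor }k}/n_k)^{1/2}h_k.$$
Anchor $k$ then contributes exactly $\omega n_k\|\tilde h_k\|^2$, and (A.5) gives $\|h_k\|\le C\tau^2\|\tilde h_k\|$. Put
$$b_k=(u_k,0),\qquad s_k=b_k'\psi_k,\qquad\psi_k^\perp=\psi_k-s_kb_k.$$

By (A.5) and (A.6), link $k$ contributes $\omega$ times
$$\|f_k\|^2+\|f_{k+1}\|^2-\tfrac12(s_k+s_{k+1})^2+O(\tau^2)(\|\psi_k\|^2+\|\psi_{k+1}\|^2).$$
The terminal group contributes $\omega\,O(\tau^2)\|\psi_L\|^2$, and level $k$ of $\Pi$ contributes $\omega\,O(\tau^9)\|\psi_k\|^2$. Divide each single-level contribution equally among the links meeting that level. We obtain $f'Hf=\omega\sum_{k<L}H_k(\psi_k,\psi_{k+1})$, with nonnegative quadratic forms
$$H_k=\tfrac12(s_k-s_{k+1})^2+\|\psi_k^\perp\|^2+\|\psi_{k+1}^\perp\|^2+O(\tau^2)(\|\psi_k\|^2+\|\psi_{k+1}\|^2).\tag{A.7}$$

Let $Q_k(\psi_k)$ be the minimum of $\sum_{i\ge k}H_i$ over $\psi_{k+1},\dots,\psi_L$, and let $Q_L=0$. These are quadratic forms, and we claim that
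$$Q_k(\psi_k)=\|\psi_k^\perp\|^2+O(\tau)\|\psi_k\|^2\qquad(k<L).\tag{A.8}$$
For the upper bound, take $\psi_i=(1-\tau)^{i-k}s_kb_i$ for $i>k$. The excess over $\|\psi_k^\perp\|^2$ is then at most
$$C\tau^2\sum_{i\ge0}(1-\tau)^{2i}\|\psi_k\|^2\le C\tau\|\psi_k\|^2.$$
For the lower bound, discard $H_i$ for $i>k$ and put $\Delta_k=\psi_{k+1}-s_kb_{k+1}$. Since $\|\psi_{k+1}\|\le\|\Delta_k\|+\|\psi_k\|$, (A.7) gives
$$H_k\ge\|\psi_k^\perp\|^2+(\tfrac12-C\tau^2)\|\Delta_k\|^2-C\tau^2\|\psi_k\|^2.$$
This proves (A.8).

From now on, take $f=\omega H^{-1}b$, where $b$ equals $u_0$ in the block of $\xi_0$ and is zero elsewhere. This $f$ minimizes $\sum_kH_k-2s_0$, and $s_0=\omega b'H^{-1}b>0$.

The vector $\psi_0$ minimizes $Q_0-2s_0$, so (A.8) gives $\psi_0^\perp-b_0=O(\tau)\|\psi_0\|$. The two vectors on the left are orthogonal, so both have norm $O(\tau)\|\psi_0\|$. Hence $s_0\ge1$ and $\|\psi_0^\perp\|\le C\tau s_0$.

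Similarly, $\psi_{k+1}$ minimizes $H_k(\psi_k,\cdot)+Q_{k+1}(\cdot)$. By (A.7) and (A.8), its normal equation is
$$\tfrac12(s_{k+1}-s_k)b_{k+1}+n_{k+1}\psi_{k+1}^\perp=O(\tau)(\|\psi_k\|+\|\psi_{k+1}\|).$$
The left side has norm at least $\|\Delta_k\|/2$, so $\|\Delta_k\|\le C\tau\|\psi_k\|$. For small $\tau$, the inequality $\|\psi_k\|\le2s_k$ therefore passes from $k$ to $k+1$. By induction,
$$s_{k+1}\ge(1-C\tau)s_k,\qquad\|\psi_k^\perp\|\le C\tau s_k.$$
Put $Y=s_L\sqrt{m_L}$ and $\varrho=2(1-C\tau)>3/2$. Since $\sqrt{m_k}=2^kL$, we conclude that
$$Y\ge\varrho^LL,\qquad\sum_k\|\psi_k\|\sqrt{m_k}\le CY.\tag{A.9}$$

**Step 4. The selection bias.** Define
$$\hat\theta=H^{-1}\Lambda_S'Z_S=\Pi^{-1}\Lambda_S'V_{SS}^{-1}Z_S,$$
and let $\hat\xi_0(t)$ be its block corresponding to $\xi_0$. Since $H(\theta-\hat\theta)=\Pi\theta-\Lambda_S'\varepsilon_S$,
$$\omega\,u_0'\{\xi_0-\hat\xi_0(t)\}=f'\Pi\theta-(\Lambda_Sf)'\varepsilon_S.\tag{A.10}$$
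By (A.9), $|f'\Pi\theta|\le CY$.

For link $k$, we have $\|\Lambda_{S\cap\Gamma}f\|\le C\sqrt\omega(\|\psi_k\|+\|\psi_{k+1}\|)$ and $\|\varepsilon_\Gamma\|\le C\tau^{-4}\sqrt{m_k}$. The same bounds hold for anchor $k$, without the term $\psi_{k+1}$. By the Cauchy–Schwarz inequality and (A.9), all links and anchors together contribute at most
$$C\sqrt\omega\,\tau^{-4}Y\le C\sqrt\tau\,\omega Y$$
in absolute value to (A.10).

Let $A$ be the set of terminal variables in $S$. Their contribution is
$$-(\Lambda_Af)'\varepsilon_A=(\Lambda_Af)'\Lambda_A\theta-(\Lambda_Af)'Z_A.$$
For this group,
$$w(f)=s_L\{u_L+O(\tau)\},\quad w(\theta)=\tau^{-2}\sqrt{m_L}\{u_L+O(\tau^2)\},\quad G_\Gamma=I-\tfrac12u_Lu_L'+O(\tau^2).$$
Hence
$$(\Lambda_Af)'\Lambda_A\theta=q\tau^{-8}w(f)'G_\Gamma w(\theta)=\{\tfrac12+O(\tau)\}\,\omega Y.$$
Each $i\in A$ has $|Z_i|\le C\tau$, and $|A|\le2q\tau^{-12}m_L$. Therefore
$$|(\Lambda_Af)'Z_A|\le C\sqrt q\,\tau^{-4}s_L\cdot\sqrt q\,\tau^{-5}\sqrt{m_L}=C\tau\,\omega Y.$$

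Substituting into (A.10) gives $u_0'\{\xi_0-\hat\xi_0(t)\}\ge Y/3$ for small $\tau$. Since $\|\xi_0\|\le2L$, we have $\|\hat\xi_0(t)\|\ge\varrho^LL/4$ for large $L$. Thus at least one of the $L^2$ coordinates of $\hat\xi_0(t)$ has absolute value at least $\varrho^L/4$.

**Step 5. A variable with a large statistic.** Add one more variable $Z_0=\xi_{0,\iota}/L+\varepsilon_0$. Here $\iota$ is uniform on $\{1,\dots,L^2\}$, $\varepsilon_0\sim N(0,1)$, and both are independent of everything else. Given the $a_i$ and $\iota$, the enlarged covariance matrix still satisfies (A.4), and $V_{00}\le2$. By (2),
$$D_0(T_0)\ge\tfrac12\{Z_0-\hat\xi_{0,\iota}(T_0)/L\}^2.$$

Neither $\mathcal E_t$ nor $\hat\xi_0(t)$ depends on $\iota$ or $\varepsilon_0$. Condition on everything except $\varepsilon_0$. When $\|\xi_0\|\le2L$, the density of $T_0$ is at least $c$ on $[\tau,2\tau]$, and $|Z_0|\le1$ when $T_0$ lies in this interval. By Fubini's theorem, for large $L$,
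$$Pr\Big\{\text{(A.4) holds and }D_0(T_0)\ge\frac{\varrho^{2L}}{64L^2}\Big\}\ge\frac c{L^2}\int_\tau^{2\tau}Pr(\mathcal E_t)\,dt\ge\frac{c\tau}{2L^2}.$$
Hence we can fix the $a_i$ and $\iota$ so that (A.4) holds and the conditional probability of this event is at least $c\tau/(2L^2)$. This gives a deterministic covariance matrix.

Take the block diagonal matrix with $L^3$ copies of it. By (2), the statistics in different blocks are independent. Therefore
$$Pr\{M\ge\varrho^{2L}/(64L^2)\}\ge1-e^{-c\tau L/2}\to1.$$
The dimension of this matrix is $4^{L+o(L)}$. Given $m$, choose the largest $L$ for which it is at most $m$, and complete the matrix by an identity block. Then
$$\frac{\varrho^{2L}}{64L^2}=m^{\log_2\varrho-o(1)}\ge m^{1-C\tau}$$
for large $m$. Finally, given a sufficiently large $\kappa$, choose $\tau\asymp\kappa^{-1/20}$ so that the constant in (A.4) satisfies $C\tau^{-20}\le\kappa$. □

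### A.4 Proof of corollary 1

Take $\sigma_*=1$. For $\ell\in j_0$, both $T_\ell$ and $\{RSS(j_0\setminus\{\ell\})-RSS(j_0)\}^{1/2}$ are absolute values of normal variables with variance 1 and absolute mean at least $\delta_{\min}$. For the second, this uses $P_{j_0}\mu_*=P_{j_F}\mu_*$.

With probability tending to 1, all these quantities exceed $\delta_{\min}-2\sqrt{\log p}$, while all null $T_\ell$ are below $2\sqrt{\log p}$. By (C2), we then have $\hat j_{p_0}=j_0$, as in Theorem 1 of IKW, and $\hat\sigma^2F_{p_0-1}\ge\delta_{\min}^2/4$.

By (C1) and (C3), the mean of $\hat\sigma^2$ is bounded and at least 1, and its variance tends to 0. Part (i) now follows from (1) and Theorem 2.

For (ii), take $n=2p$, $p_0=2$ and the designs of Theorem 3 with $\kappa=\{2C_0/(1-a)\}^{20}$. Give both variables in $j_0$ the coefficient $(p^a/n)^{1/2}$. Their columns are orthogonal to all others and have squared norm $n$, so $\delta_{\min}^2=p^a$. On the event $\hat j_2=j_0$,
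$$\hat\sigma^2F_1\le\max_{\ell\in j_0}T_\ell^2=O_P(p^a).$$
On the other hand, $M\ge(p-2)^{(1+a)/2}$ with probability tending to 1. The interval of thresholds in (1) is therefore empty with probability tending to 1. □

## References

Bachoc, F., Blanchard, G. & Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electron. J. Stat.*, **12**, 3736–3757.

Bai, Z., Choi, K. P., Fujikoshi, Y. & Hu, J. (2025). KOO approach for scalable variable selection problem in large-dimensional regression. *Statist. Sinica*; arXiv:2303.17230.

Bai, Z. D. & Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, **21**, 1275–1294.

Berk, R., Brown, L., Buja, A., Zhang, K. & Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.*, **41**, 802–837.

Chen, P., Fannjiang, A. & Liu, G.-R. (2017). Phase retrieval by linear algebra. *SIAM J. Matrix Anal. Appl.*, **38**, 854–868.

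Demko, S., Moss, W. F. & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.*, **43**, 491–499.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. & Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proc. 47th ACM Symposium on Theory of Computing*, 117–126.

Fithian, W., Taylor, J., Tibshirani, R. & Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

Imori, S., Katayama, S. & Wakaki, H. Screening and selection methods in high-dimensional linear regression model. Manuscript, Hiroshima University and Osaka University.

Krzakala, F., Mézard, M., Sausset, F., Sun, Y. F. & Zdeborová, L. (2012). Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, **2**, 021005.

Nishii, R., Bai, Z. D. & Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

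Oda, R. & Yanagihara, H. (2020). A fast and consistent variable selection method for high-dimensional multivariate linear regression with a large number of explanatory variables. *Electron. J. Stat.*, **14**, 1386–1412.

Pope, P. T. & Webster, J. T. (1972). The use of an F-statistic in stepwise regression procedures. *Technometrics*, **14**, 327–340.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley, New York.

Tian, X. & Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.*, **46**, 679–710.

Tibshirani, R. J., Taylor, J., Lockhart, R. & Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. *J. Amer. Statist. Assoc.*, **111**, 600–620.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing* (eds. Eldar, Y. C. & Kutyniok, G.), 210–268, Cambridge University Press.

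Warner, S. L. (1965). Randomized response: A survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, **60**, 63–69.

Zheng, X. & Loh, W.-Y. (1995). Consistent variable selection in linear models. *J. Amer. Statist. Assoc.*, **90**, 151–156.

Zheng, X. & Loh, W.-Y. (1997). A consistent variable selection criterion for linear models with high-dimensional covariates. *Statist. Sinica*, **7**, 311–325.
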